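\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\Pa}{Pa}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Throughput and Awake-Time Limits of Asynchronous Random Access with Hidden Nodes and One-Way Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carrier Sense Multiple Access (CSMA) can be both throughput optimal and energy efficient. Maatouk, Assaad and Ephremides showed that a CSMA scheme with sleep timers can be tuned to any strictly feasible throughputs and awake fractions, provided that sensing is instantaneous and no node is hidden. This paper removes both assumptions. We consider a pairwise collision model with unit-length packets, Poisson arrivals, reliable acknowledgments and no common time origin. Sensing may be delayed, partial or absent, and a link may destroy the packets of another without ever noticing it. For every such network we determine, up to the boundary, the throughputs and awake fractions that some protocol achieves with a mean backlog bounded uniformly in the starting times of the links. Throughput optimality is possible if and only if each connected component contains a link whose influence reaches all the others. Under a stronger condition, that the links influencing each strongly connected class from outside form a clique, one distributed scheme suffices. It needs only bounds on the network size, the sensing delay and the distance to the boundary. Under the same condition, a parameter-free version is rate stable on the closed capacity region while each link is awake, in the long run, only for the fraction of time that its traffic occupies. The schemes signal through deliberate interference, and no explicit delay bound is claimed.
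\end{abstract}

\section{Introduction}
A scheduling scheme is throughput optimal if it keeps the queues stable for all arrival rates in the interior of the capacity region $\Lambda$. Tassiulas and Ephremides \cite{TE} obtained this property with a centralized rule, and Jiang and Walrand \cite{JW} showed how to tune CSMA to the same end. Jiang, Shah, Shin and Walrand \cite{JSSW} proved that such tuning gives rate stability, and gives positive Harris recurrence when the links know the network size and a capacity margin. Queue-based schemes were analyzed in \cite{SS,SST}.

Maatouk, Assaad and Ephremides \cite{MAE} brought energy into this theory by letting links sleep. Let $\Theta(\lambda)=\{f:\lambda_k\le f_k\le1\ \forall k\}$ be the set of awake fractions compatible with the arrival rates $\lambda$. Their Theorems 1 and 2 show that, for $\lambda\in\interior\Lambda$ and $f\in\interior\Theta(\lambda)$, there are finite back-off and wake-up parameters that give each link $k$ throughput $\lambda_k$ and awake fraction $f_k$. The queues are then rate stable. The result assumes that every link hears all its conflicting links, and hears them instantly.

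Hidden nodes can lead adaptive CSMA to starvation in experiments \cite{Nar}. Collisions and imperfect sensing have been handled for symmetric conflicts \cite{SST,JWc,Kim}, and measured interference levels have been used for optimal scheduling in the SINR model \cite{CP}. A different difficulty appears when interference is \emph{one-way}, because the offending link then sees neither a busy channel nor a lost packet. For directed interference graphs, Sun, Lin and Zhou \cite{Sun} compute the throughput of saturated slotted CSMA, and Fan et al.\ \cite{Fan} extend the Massey--Mathys region \cite{MM}, which concerns links without feedback. Checco and Leith \cite{CL} give connectivity conditions under which one-sided sensing suffices to find a proper coloring. Uncoupled learning rules \cite{MYP,RR} optimize network utilities under an interdependence assumption, the analogue of strong connectivity. To our knowledge, it was not known which rates and awake fractions are achievable with feedback on an arbitrary directed topology.

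This paper answers that question in the collision model of Section II. Stability will mean a bound on the long-run mean backlog that holds for all starting times of the links.
\begin{itemize}
\item Theorem \ref{th:region} gives the achievable pairs $(\lambda,f)$ of every network, up to the boundary. All pairs covered by \cite{MAE} remain achievable exactly when each connected component has a \emph{root}, a link whose influence reaches the whole component. The converse applies to all protocols. The protocol in the direct part is designed from the topology and the rates, as are the parameters in the theorems of \cite{MAE}.
\item Theorem \ref{th:local} dispenses with this knowledge on networks that satisfy a \emph{clique condition}. These include all the networks of \cite{MAE}, all strongly connected networks, and many that are not strongly connected. The links need only bounds on the network size, the sensing delay and the margin. If links may also be switched off, this scheme covers every network on which throughput optimality is possible at all (Corollary \ref{cor}).
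\item Theorem \ref{th:closed} gives, under the clique condition, rate stability for all $\lambda\in\Lambda$ and $f\in\Theta(\lambda)$ with no side information. This includes $f=\lambda$, which finite parameters cannot reach in \cite{MAE}.
\end{itemize}

Several ingredients are borrowed. The tuning rule is the gradient rule of \cite{JW,JSSW}. The alarms resemble the spreading discontent of \cite{MYP} and the resampling of \cite{CL,GJL}. Detecting a long signal by rare samples is the principle of low-power listening \cite{BMAC}, and averaging over clock offsets comes from \cite{MM}. The factorization in Lemma \ref{lem:factor} is of a kind familiar from chain graph models \cite{Fry}.

Section II presents the scheme and the model. Section III contains the analysis and the main results, Section IV discusses implementation, and Section V concludes. Two technical proofs are in the Appendix.

\section{System Model and Proposed Algorithm}
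\subsection{Proposed Scheme}
There are $K$ links and time is continuous. An awake transmitter either listens or transmits, and a sleeping one observes nothing. A packet lasts one time unit, after which its transmitter learns whether it was lost. As in \cite{MAE}, receivers are always available, and a link may send a dummy packet when its queue is empty.

The scheme of \cite{MAE} has to be changed. Two links that collide but cannot hear each other would run it independently. If they transmit for fractions $u_1,u_2$ of the time, their throughputs are at most $u_1(1-u_2)$ and $u_2(1-u_1)$, so they cannot both exceed $1/4$.

Our scheme has two layers. A finite-state \emph{controller} assigns to the link a \emph{level} in $\{0,\dots,L\}$. The \emph{radio layer} turns this level into transmissions and estimates the levels of other links.

\textbf{Radio layer.} Let $N$ be a bound on $K$ and $d$ a bound on the sensing delay. Fix $\delta\in(0,1/4]$, put $\kappa=\lceil d\rceil+2$, and define
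\begin{equation}\label{eq:q}
q_0=1,\qquad a_\ell=\big((1-\delta)q_\ell\big)^{\kappa N},\qquad q_{\ell+1}=\delta a_\ell/\kappa .
\end{equation}
Each link cuts its own time into blocks of length $2$. Blocks of different links need not be aligned. At the start of a block, a link at level $\ell$ draws the type of the block afresh:
\begin{itemize}
\item SEND, with probability $1-q_\ell$: it transmits two packets.
\item TEST, with probability $\delta q_\ell$: it listens for one time unit and then transmits one packet. The test is \emph{clear} if nothing was heard and the packet was not lost.
\item SLEEP, with probability $(1-\delta)q_\ell$: its radio is off.
\end{itemize}
Packets carry data whenever the queue is nonempty. To meet an awake target $f_k$ exactly, link $k$ uses \emph{padding}: if its awake fraction so far is below $f_k$ at the start of a SLEEP block, it leaves its radio on during that block and ignores what it hears. Padding affects nothing else.

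Each link also has a private Poisson clock of rate $\nu$. At a tick it examines the last $n$ time units. Its \emph{reading} is the least $\ell<L$ such that the number of clear tests is at least $a_\ell/2$ times the number of tests, and is $L$ if there is no such $\ell$. Its estimate $\hat\lambda_k$ is the number of arrivals divided by $n$. The controller then draws a new state from a law that depends on its current state, the reading and $\hat\lambda_k$. We require this law to be $1$-Lipschitz in $\hat\lambda_k$ in total variation.

\textbf{Alarm controller.} The proposed scheme uses $L=2$, with levels $0,1,2$ called OFF, ON and ALARM. The state of link $k$ is its level and an \emph{aggressiveness} $r_k\in h\mathbb Z\cap[-M,M]$, where $M$ and $1/h$ are positive integers. It starts OFF with $r_k=0$. At a tick it selects one of five moves uniformly at random:
\begin{itemize}
\item \emph{Relay:} if the reading is $2$, go to ALARM.
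\item \emph{Redraw:} if in ALARM, leave it with probability $\gamma_1$. The new level is ON with probability $p_k=e^{r_k}/(1+e^{r_k})$ and OFF otherwise.
\item \emph{Complain:} if ON and the reading is $1$, go to ALARM with probability $\gamma_2$.
\item \emph{Refresh:} go to ALARM with probability $\gamma_3$.
\item \emph{Tune:} with probability $\gamma_4$, add $h(\beta-\one\{\text{ON}\})$ to $r_k$ and project onto $[-M,M]$. Here $\beta$ is a Bernoulli variable of mean $\min\{1,\alpha\hat\lambda_k+\epsilon/2\}$.
\end{itemize}
The number $\epsilon>0$ is a margin. We take $\alpha=1$ except in Section III-C. A second controller will be used only in the proof of Theorem \ref{th:region}.

\subsection{System Model}
A \emph{network} specifies two sets $I_k,S_k$ of other links for each link $k$. A packet occupies an interval $[t,t+1)$, and a packet of $k$ is lost if and only if it overlaps a packet of some $j\in I_k$. If $k$ listens at time $t$, it finds the channel busy if and only if some $j\in S_k$ was transmitting at time $t-d_{jk}$, where the delays $d_{jk}\in[0,d]$ are fixed.

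The \emph{conflict graph} $G$ joins $j$ and $k$ when $j\in I_k$ or $k\in I_j$. We assume that $S_k$ consists of neighbors of $k$ in $G$; it may be empty. Sets of links are identified with vectors in $\{0,1\}^K$, and $\Lambda$ is the convex hull of the independent sets of $G$. The idealized assumptions of \cite{MAE} say that $d=0$ and that $S_k$ is the whole neighborhood of $k$. Packet lengths are exponential there and fixed here, but in both cases throughput is a fraction of time and $\Lambda$ is the same.

Write $j\to k$ if $j\in I_k\cup S_k$, that is, if $k$ can notice $j$. Every edge of $G$ carries at least one such arc, and every arc lies on an edge. Let $\An(k)$ and $\De(k)$ be the sets of ancestors and descendants of $k$, both including $k$. A \emph{root} of a connected component of $G$ is an ancestor of all its links. A \emph{class} is a strongly connected component of the digraph. The set $\Pa(C)$ of \emph{parents} of a class $C$ consists of the links outside $C$ that have an arc into $C$. We order the classes so that parents always lie in earlier classes.

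The \emph{clique condition} requires $\Pa(C)$ to be a clique of $G$, possibly empty, for every class $C$. It holds when each component is strongly connected, and in particular in the setting of \cite{MAE}. It also holds for a single collision domain with arbitrary directions, and for trees directed away from a root.

Link $k$ starts at an arbitrary time $t_k$ with an empty queue, and then receives Poisson arrivals of rate $\lambda_k\in[0,1]$. Let $Q_k(t)$ be its number of undelivered packets. Let $\omega_k$ consist of its random seed and its arrival process in local time $t-t_k$. The $\omega_k$ are independent. A \emph{protocol} determines the actions of each link, measurably, from its local time, its seed, and its strictly earlier arrivals and observations. Memory is unrestricted, and the protocol may depend on the network and on $(\lambda,f)$, but not on the starting times. The converse will use two consequences of this definition:
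\begin{itemize}
\item The actions and observations of $k$ are functions of $(t_j,\omega_j)_{j\in\An(k)}$.
\item Shifting all starting times by the same amount shifts the execution by that amount.
\end{itemize}

A protocol \emph{serves} $(\lambda,f)$ if, for all starting times and all $k$, almost surely $Q_k(t)/t\to0$ and the awake fraction of $k$ tends to $f_k$. The delivered throughput is then exactly $\lambda_k$, and necessarily $f\in\Theta(\lambda)$. This is the counterpart of the guarantee in \cite{MAE}. A protocol \emph{achieves} $(\lambda,f)$ if it serves it and there is $\bar Q<\infty$ such that
\begin{equation}\label{eq:stable}
\limsup_{t\to\infty}\frac1t\int_0^t\sum_k\E Q_k(u)\,du\le\bar Q\quad\text{for all starting times.}
\end{equation}

\section{Markov Chain Based Analysis}
\subsection{Proposed Markov Chain}
For any choice of controllers, the \emph{ideal chain} is the following finite continuous time Markov chain on their joint states. Each link ticks at rate $1$, the estimate $\hat\lambda_k$ is replaced by $\lambda_k$, and the reading of $k$ is replaced by the highest level among the links $j\to k$, or by $0$ if there are none.

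We first find the stationary distribution of the alarm controller when $r$ is frozen. For a class $C$ and $x\in\{0,1\}^K$, let $\mathcal I_C(x)$ be the family of independent subsets of $C$ that have no neighbor $j\in\Pa(C)$ with $x_j=1$. Define
\begin{equation}\label{eq:mu}
\mu_r(x)=\prod_C\frac{\one\{x_C\in\mathcal I_C(x)\}\,e^{r_C\cdot x_C}}{Z_C(r_C;x)},\qquad
Z_C(r_C;x)=\sum_{y\in\mathcal I_C(x)}e^{r_C\cdot y}.
\end{equation}
This law draws the classes in order, each given its parents. It is supported on the independent sets of $G$.

\begin{proposition}\label{prop:sample}
In any network, fix $r$ and set $\gamma_4=0$. For $\gamma_1,\gamma_2,\gamma_3>0$, the levels in the ideal chain of the alarm controller have a unique stationary distribution $\pi_r$, and
\[
\lim_{\gamma_1\to0}\ \limsup_{\gamma_2\to0}\ \limsup_{\gamma_3\to0}\ \|\pi_r-\mu_r\|_1=0 .
\]
\end{proposition}
\begin{IEEEproof}
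Refresh and redraw moves make the chain irreducible. Rescale time so that the four moves have rates $1,\gamma_1,\gamma_2,\gamma_3$. Call a state \emph{calm} if it has no ALARM. Let $R_k$ be the kernel on calm states that replaces $x_j$, for all $j\in\De(k)$, by independent Bernoulli$(p_j)$ variables.

\emph{Step 1: one alarm.} Let $\gamma_2=\gamma_3=0$, and start from a calm state $x$ with link $k$ switched to ALARM. The set of alarmed links stays within $\De(k)$ and eventually becomes empty. Its evolution does not depend on the outcomes of the redraws. Given this evolution, the links that were ever alarmed therefore end with independent Bernoulli$(p_j)$ values. Until the first redraw, the set grows at rate at least $1$ as long as it differs from $\De(k)$. Hence it reaches $\De(k)$ with probability at least $1-K^2\gamma_1$, and the law of the final state tends to $R_k(x,\cdot)$ as $\gamma_1\to0$.

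\emph{Step 2: complaints.} Now let $\gamma_2>0=\gamma_3$. For a calm state $y$, let $B(y)$ be the set of ON links with an ON in-neighbor. Every edge carries an arc, so $B(y)$ is empty exactly when $y$ is independent. These are the absorbing states. They can be reached from every state, since any redraw may give OFF. For independent $x$, let $\Gamma_k^\gamma(x,\cdot)$ be the absorption law from $x$ with $k$ switched to ALARM.

Observe the chain each time it returns to a calm state. For fixed $\gamma_1$, the probability of a complaint during an excursion from the calm states vanishes as $\gamma_2\to0$. By Step 1, as $\gamma_2\to0$ and then $\gamma_1\to0$, the observed transition law from a non-independent $y$ tends to
\[
J(y,\cdot)=\frac1{|B(y)|}\sum_{j\in B(y)}R_j(y,\cdot).
\]
The chain $J$ is also absorbed almost surely, so absorption probabilities are continuous at $J$. Thus $\Gamma_k^\gamma\to\Gamma_k$, where $\Gamma_k$ applies $R_k$ and then runs $J$ until absorption.

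\emph{Step 3: identification of $\Gamma_k$.} Run $J$ in continuous time, letting each $j\in B(y)$ fire at rate $1$ and apply $R_j$. The complement of $\De(k)$ is closed under taking ancestors and initially has no conflict, so it never changes. Fix a class $C\subseteq\De(k)$. The earlier classes evolve autonomously; condition on all their firings and draws. Consider the last time at which an ancestor of $C$ outside $C$ fires, or time $0$ if there is no such firing. At that time $C$ is drawn afresh, and its parents never change again. Afterwards, all of $C$ is redrawn repeatedly until $y_C\in\mathcal I_C(y)$. This is rejection sampling, so the conditional law of the final value of $y_C$ is the factor of $C$ in \eqref{eq:mu}.

Consequently, $\Gamma_k$ resamples the coordinates in $\De(k)$ from their conditional law under $\mu_r$ given the others. The kernel $\Gamma=K^{-1}\sum_k\Gamma_k$ therefore preserves $\mu_r$. It has no other stationary distribution, because it can reach the empty set from every independent set.

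\emph{Step 4: refreshes.} Write the full generator as $\mathcal A+\gamma_3\mathcal B$, and let $\Pi$ be the matrix of absorption probabilities of $\mathcal A$. Since $\mathcal A\Pi=0$, stationarity gives $\pi_r\mathcal B\Pi=0$. A limit point $\pi^0$ of $\pi_r$ as $\gamma_3\to0$ satisfies $\pi^0\mathcal A=0$, so it is supported on independent sets. The identity $\pi^0\mathcal B\Pi=0$ then says that $\pi^0$ is stationary for $K^{-1}\sum_k\Gamma_k^\gamma$. These kernels converge to $\Gamma$, so their stationary distributions converge to $\mu_r$.
\end{IEEEproof}

We next pass from the ideal chain to the actual system. On the joint controller states, let $\chi_k$ indicate that $k$ has level $1$ and all links $j\to k$ have level $0$. Let $w_k$ indicate that $k$ has level at least $1$. For a time interval $F$, let $D_k(F)$ count the successful packets of $k$ contained in $F$, dummy packets included. Let $W_k(F)$ be its awake time in $F$, padding excluded. Finally, $\F_t$ is the history up to time $t$.

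\begin{proposition}\label{prop:transfer}
Fix $\eta>0$ and $d$. Consider finitely many networks with at most $N$ links, each with given controllers, a compact set of rate vectors $\lambda$, and a continuous vector function $b=b(\lambda)$. Suppose that every stationary distribution $\pi$ of each of these ideal chains satisfies
\[
\pi(\chi_k)>b_k-\eta,\qquad \pi(w_k)<b_k+\eta\qquad\forall k .
\]
Then there are $\delta,n,\nu,T$, common to all these instances, with the following property. For all delays at most $d$ and all starting times, if all links run the scheme throughout $F=[t,t+T)$, then, whatever happened before $t$,
\[
\E[D_k(F)\mid\F_t]\ge(b_k-2\eta)T,\qquad \E[W_k(F)\mid\F_t]\le(b_k+2\eta)T .
\]
\end{proposition}

\begin{lemma}\label{lem:queue}
Let $F_i=[\tau_i,\tau_{i+1})$ be deterministic frames after all starting times, with $\tau_i\to\infty$ and lengths $T_i=O(\sqrt{\tau_i})$.
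\begin{enumerate}
\item[(a)] Suppose that $\E[D_k(F_i)\mid\F_{\tau_i}]\ge\lambda_kT_i-e_i$ and $\E[W_k(F_i)\mid\F_{\tau_i}]\le f_kT_i+e_i$, where $0\le f_k\le1$ and the constants $e_i\ge0$ satisfy $\sum_{j\le i}e_j=o(\tau_i)$. Then almost surely $Q_k(t)/t\to0$, and the awake fraction with padding tends to $f_k$.
\item[(b)] If $T_i=T$ and $\E[D_k(F_i)\mid\F_{\tau_i}]\ge(\lambda_k+\eta)T$ for all $i$, with $\eta>0$, then the long-run mean of $Q_k$ is at most $T+(1+2T)/(2\eta)$.
\end{enumerate}
\end{lemma}
Both statements are proved in the Appendix.

\subsection{Optimality Analysis}
Call a random independent set $X$ of $G$ \emph{admissible} if there are independent random elements $U_1,\dots,U_K$ and measurable functions $g_k$ such that
\[
X_k=g_k\big(U_j:j\in\An(k)\big)\qquad\forall k .
\]
Let $\Lambda^*\subseteq\Lambda$ be the closure of $\{\E X: X\text{ admissible}\}$.

\begin{theorem}\label{th:region}
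For every network of Section II-B and all sensing delays:
\begin{enumerate}
\item[(a)] If some protocol achieves $(\lambda,f)$, then $\lambda\in\Lambda^*$ and $f\in\Theta(\lambda)$.
\item[(b)] If $\lambda\in\interior\Lambda^*$ and $\lambda_k<f_k\le1$ for all $k$, then some protocol achieves $(\lambda,f)$.
\item[(c)] $\Lambda^*=\Lambda$ if and only if every connected component of $G$ has a root.
\end{enumerate}
In particular, all pairs with $\lambda\in\interior\Lambda$ and $f\in\interior\Theta(\lambda)$ are achievable if and only if every component has a root.
\end{theorem}

For the converse, we randomize the starting times. The set of successful links at a fixed instant is then admissible, and bounded backlog forces its mean to be close to $\lambda$. For the direct part, each link resamples $U_k$ very rarely and passes the value to its descendants through the levels.

\begin{IEEEproof}
(a) We already noted that $f\in\Theta(\lambda)$. Fix an integer $m\ge1$, and draw the $t_j$ independently and uniformly from $\{0,\dots,m^2-1\}$. Let $Y_k(t)$ indicate that at time $t$ link $k$ is sending a data packet that will not be lost. Then $Y(t)$ is an independent set, and it is admissible with $U_j=(t_j,\omega_j)$. Hence $v(t)=\E Y(t)\in\Lambda^*$.

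Shifting all starting times by an integer $i$ changes their joint law by at most $K|i|/m^2$ in total variation. So $|v_k(t+i)-v_k(t)|\le K/m$ for $0\le i<m$. Moreover, $\sum_{i=0}^{m-1}Y_k(t+i)$ is the number of departures in $(t,t+m]$. For $t\ge m^2$ its mean is $m\lambda_k+\E Q_k(t)-\E Q_k(t+m)$. Therefore
\[
\|v(t)-\lambda\|_1\le\frac{K^2}{m}+\frac1m\sum_k\big(\E Q_k(t)+\E Q_k(t+m)\big).
\]
Average over $t$, and apply \eqref{eq:stable} to the finitely many vectors of starting times. For some $t$ the right side is at most $(K^2+2\bar Q+1)/m$. Since $m$ is arbitrary and $\Lambda^*$ is closed, $\lambda\in\Lambda^*$.

(b) There is an admissible $X$ with $\E X_k>\lambda_k$ for all $k$. Multiplying $X_k$ by an independent coin, which we append to $U_k$, preserves admissibility. We may thus assume that $b=\E X$ satisfies $\lambda_k+3\eta\le b_k\le f_k-2\eta$ for some $\eta>0$. Events in a product space can be approximated by finite unions of rectangles. Hence there are finite-valued functions $U'_j$ of $U_j$, and binary variables $X'_k=g'_k(U'_j:j\in\An(k))$, with $\Pr(X'\ne X)<\eta/2$.

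For each link $i$, fix a tree directed away from $i$ that spans $\De(i)$. The controller of $k$ holds a flag and a table $u^k=(u^k_i)_{i\in\An(k)}$ of possible values of the $U'_i$. When the flag is down, its level is $g'_k(u^k)$. When the flag is up, its level is an integer at least $2$ that encodes the pair $(k,u^k)$. Fix $\gamma\in(0,1/2]$. At a tick, link $k$ does the following, with independent random choices:
\begin{itemize}
\item If its reading encodes $(j,u)$, it sets $u^k_i=u_i$ for every $i$ in whose tree $j$ is the predecessor of $k$.
\item With probability $\gamma^2$, it redraws its own entry $u^k_k$ from the law of $U'_k$.
\item It sets its flag up with probability $\gamma$, and down otherwise.
\end{itemize}

Consider the ideal chain in any stationary regime. The own entries evolve as independent chains, so $(u^k_k)_k$ has the law of $U'$. Each flag is up with probability $\gamma$. Fix an arc $j\to k$. From any state, with probability at least $c\gamma$, where $c=c(K)>0$, the next time unit contains exactly these ticks: one of each link, setting its flag down; then one of $j$, setting its flag up; then one of $k$. In that event $k$ reads the table of $j$. The mean time needed to make such readings along all arcs of all the trees, in order from the roots outwards, is therefore $O(1/\gamma)$.

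During a period of length $\gamma^{-3/2}$, with probability $1-O(\gamma^{1/2})$, these readings are completed and no own entry is redrawn. By induction along each tree, an entry is correct from the time of its reading to the end of the period. So, in the stationary regime, all tables agree with the own entries and all flags are down with probability $1-O(\gamma^{1/2})$. For small $\gamma$, the law of the level vector is thus at total variation distance less than $\eta$ from that of $X$. On an independent set $x$ we have $\chi_k=w_k=x_k$, so Proposition \ref{prop:transfer} applies. Lemma \ref{lem:queue}, with frames of length $T$ and $e_i=0$, shows that $(\lambda,f)$ is achieved. Its backlog bound does not depend on the starting times.

(c) Suppose that each component has a root. Given $\lambda\in\Lambda$, choose one root $o$ in each component, and let $U_o$ be a random independent set of that component with the required marginals. Every link of the component has $o$ as an ancestor, so the union of these sets is admissible.

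Conversely, a component without a root contains two classes without parents. Choose a link in each, $i$ and $j$, so that $\An(i)\cap\An(j)=\emptyset$. Take a shortest path from $i$ to $j$ in $G$, with $m$ edges. It is induced, so the vector $\lambda$ equal to $1/2$ on the path and $0$ elsewhere lies in $\Lambda$. Let $X$ be admissible with $\|\E X-\lambda\|_\infty\le\eta$. The endpoints of an edge of the path are never both $1$, so they are equal with probability at most $2\eta$. Put $X^\circ=X_j$ if $m$ is even and $X^\circ=1-X_j$ otherwise. Then $\Pr(X_i\ne X^\circ)\le2m\eta$. But $X_i$ and $X^\circ$ are independent, so
\[
\Pr(X_i\ne X^\circ)\ge\min\{\E X_i,1-\E X_i\}\ge\tfrac12-\eta .
\]
Hence $\eta\ge1/(4m+2)$ and $\lambda\notin\Lambda^*$. The last assertion of the theorem follows because a proper closed subset of $\Lambda$ misses an interior point.
\end{IEEEproof}

For example, the network $1\to3\leftarrow2$ has $\Lambda^*=\{\lambda\in[0,1]^3:\lambda_3\le(1-\lambda_1)(1-\lambda_2)\}$. Its symmetric capacity is $(3-\sqrt5)/2$ instead of $1/2$. If link $1$ can also hear link $3$, then link $2$ is a root and $\Lambda^*=\Lambda$.

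\begin{rem}
Part (a) needs a backlog requirement. Links that know the network and all the rates can serve any $\lambda\in\Lambda$ by time sharing over ever longer frames, for which fixed offsets become negligible.
\end{rem}

We now turn to links that know neither the topology nor any arrival rate.

\begin{theorem}\label{th:local}
For all $N$, $d$ and $\epsilon>0$ there is a choice of the parameters of the proposed scheme, the same for all links, with the following property. On every network that satisfies the clique condition and has at most $N$ links and delays at most $d$, the scheme achieves every $(\lambda,f)$ with
\[
\lambda\ge0,\qquad\lambda+\epsilon\one\in\Lambda,\qquad\lambda_k+\epsilon\le f_k\le1\quad\forall k .
\]
Apart from these parameters, link $k$ is told only its own target $f_k$.
\end{theorem}

Every pair with $\lambda\in\interior\Lambda$ and $f\in\interior\Theta(\lambda)$ satisfies these inequalities for some $\epsilon$. The marginals $m_k(r)=\mu_r(x_k=1)$ are in general not the gradient of a single function, since a class does not react to later ones. The convex program used in \cite{JW,MAE} is therefore replaced by an induction over the classes. The clique condition enters only through the next lemma.

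\begin{lemma}\label{lem:factor}
Under the clique condition there is a continuous map $r^*:\interior\Lambda\to\mathbb R^K$ with $m(r^*(b))=b$.
\end{lemma}
\begin{IEEEproof}
Let $P_\theta(x)\propto e^{\theta\cdot x}$ on the independent sets of $G$. This is a minimal exponential family, so its mean is a homeomorphism from $\mathbb R^K$ onto $\interior\Lambda$ \cite[Ch.~3]{WJ}. It suffices to find $r$, continuous in $\theta$, with $\mu_r=P_\theta$.

Let $C$ be the last class. All its outside neighbors are parents. Hence the conditional law of $x_C$ under $P_\theta$, given the other coordinates $x'$, is the factor in \eqref{eq:mu} with $r_C=\theta_C$. The law of $x'$ is proportional to $\exp(\sum_{j\notin C}\theta_jx_j)Z_C(\theta_C;x')$ on independent sets. An independent set contains at most one parent of $C$, so
\[
Z_C(\theta_C;x')=Z_C(\theta_C;\emptyset)\prod_{j\in\Pa(C)}\left(\frac{Z_C(\theta_C;\{j\})}{Z_C(\theta_C;\emptyset)}\right)^{x_j}.
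\]
Thus $x'$ has a law $P_{\theta'}$ on the network without $C$, with $\theta'$ continuous in $\theta$. Deleting $C$ changes neither the other classes nor their parents, and induction finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:local}]
For later use we allow any fixed $\alpha\in(0,1]$. Consider the $\lambda\in[0,1]^K$ with $\alpha\lambda+\epsilon\one\in\Lambda$, and put $b=\alpha\lambda+\frac\epsilon2\one$. These vectors $b$ form a compact subset of $\interior\Lambda$, and there are finitely many networks to consider. Choose $M$ so that $r^*=r^*(b)$ always lies in $[-M,M]^K$.

\emph{Step 1: choice of the $\gamma_i$.} Given $h$, Proposition \ref{prop:sample} provides $\gamma_1,\gamma_2,\gamma_3$ such that $\|\pi_r-\mu_r\|_1\le h/2$ for all the finitely many networks and grid points $r$. Let $\pi$ be a stationary distribution of the ideal chain with tuning, and let $\bar\pi$ be its $r$-marginal. As $\gamma_4\to0$, with $\lambda$ varying arbitrarily, every limit point of $\pi$ is stationary for the chain with frozen $r$. Its conditional laws given $r$ are therefore the $\pi_r$. By compactness we can choose $\gamma_4>0$ such that, in all instances,
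\begin{equation}\label{eq:avg}
\sum_{r,x}\big|\pi(r,x)-\bar\pi(r)\mu_r(x)\big|\le h .
\end{equation}

\emph{Step 2: a drift inequality.} The stationary drift of $(r_k-r_k^*)^2$ is zero, and projection onto $[-M,M]$ cannot increase the distance to $r_k^*$. Hence
\[
0\le2h\,\E_\pi\big[(r_k-r_k^*)(b_k-\one\{k\text{ is ON}\})\big]+h^2 .
\]
Together with \eqref{eq:avg}, this gives
\begin{equation}\label{eq:drift}
\E_{\bar\pi}\big[(r_k-r_k^*)(m_k(r)-b_k)\big]\le(2M+\tfrac12)h .
\end{equation}

\emph{Step 3: concentration.} Take any sequence of instances and stationary distributions with $h\to0$. Along a subsequence, the network is fixed, $b$ converges and $\bar\pi$ converges weakly. Keep the same symbols for the limits. By continuity of $r^*$, \eqref{eq:drift} holds in the limit with right side $0$. We claim that $r=r^*$ almost surely under $\bar\pi$.

Suppose this is known for the coordinates in the classes before $C$. Those classes then have the same law under $\mu_r$ as under $\mu_{r^*}$. By \eqref{eq:mu}, $m_C(r)=\nabla\Phi(r_C)$ almost surely, where
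\[
\Phi(z)=\sum_x\mu_{r^*}(x)\log Z_C(z;x),\qquad\text{and}\qquad\nabla\Phi(r_C^*)=b_C .
\]
Every term of $\Phi$ is convex. The term $x=\emptyset$ has positive weight and is strictly convex, because $\mathcal I_C(\emptyset)$ contains the empty set and all singletons of $C$. Thus $(r_C-r_C^*)\cdot(m_C(r)-b_C)>0$ unless $r_C=r_C^*$. Summing the limit of \eqref{eq:drift} over $k\in C$ forces $r_C=r_C^*$ almost surely. The claim follows by induction.

\emph{Step 4: conclusion.} By \eqref{eq:avg}, the law of the levels converges to $\mu_{r^*}$ along the subsequence, so $\pi(\chi_k)-b_k$ and $\pi(w_k)-b_k$ tend to $0$. The sequence was arbitrary. Hence, for some $h$, both differences are less than $\epsilon/8$ in absolute value in all instances. Proposition \ref{prop:transfer} now gives $\delta,n,\nu,T$, depending only on $N,d,\epsilon,\alpha$, such that for $F=[t,t+T)$,
\begin{equation}\label{eq:frame}
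\E[D_k(F)\mid\F_t]\ge\Big(\alpha\lambda_k+\frac\epsilon4\Big)T,\qquad
\E[W_k(F)\mid\F_t]\le\Big(\alpha\lambda_k+\frac{3\epsilon}4\Big)T .
\end{equation}
With $\alpha=1$, the theorem follows from Lemma \ref{lem:queue}.
\end{IEEEproof}

The clique condition is stronger than the existence of roots, as the network with arcs $1\to2\to4$ and $1\to3\to4$ shows. The difference disappears if links may be switched off. A \emph{subnetwork} is obtained by deleting links. An \emph{inward path} is an induced path $k_0,\dots,k_m$ of $G$, with $m\ge2$, such that $k_1\not\to k_0$ and $k_{m-1}\not\to k_m$.

\begin{corollary}\label{cor}
The following are equivalent.
\begin{enumerate}
\item[(i)] On every subnetwork, each pair with $\lambda\in\interior\Lambda$ and $f\in\interior\Theta(\lambda)$ is achieved by some protocol.
\item[(ii)] The network has no inward path.
\item[(iii)] Every subnetwork satisfies the clique condition, so that Theorem \ref{th:local} applies to it.
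\end{enumerate}
\end{corollary}
\begin{IEEEproof}
An inward path is a connected subnetwork without a root, so (i) implies (ii) by Theorem \ref{th:region}. Suppose that a class $C$ of some subnetwork has two nonadjacent parents. A shortest path between them with interior in $C$ is induced. No arc goes from $C$ to a parent, so this path is inward. Thus (ii) implies (iii). Finally, (iii) implies (i) by Theorem \ref{th:local}.
\end{IEEEproof}

\subsection{Energy Efficiency}
Link $k$ cannot be awake for a fraction of time smaller than $\lambda_k$. In Theorem \ref{th:local}, listening, tests, alarms, collisions and dummy packets together add at most $\epsilon$. Letting the margin vanish removes this overhead and all side information, at the cost of the backlog bound.

\begin{theorem}\label{th:closed}
There is a single protocol, in which link $k$ is told only $f_k$, that serves every $(\lambda,f)$ with $\lambda\in\Lambda$ and $f\in\Theta(\lambda)$, on every network satisfying the clique condition and for all sensing delays. Without padding, it needs no input and serves $(\lambda,\lambda)$.
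\end{theorem}
\begin{IEEEproof}
For $m\ge2$, let stage $m$ be the scheme from the proof of Theorem \ref{th:local} with $N=d=m$, $\epsilon=m^{-2}$ and $\alpha=1-1/m$. Let $T^{(m)}$ be its frame length. Set $\sigma_2=0$ and choose even integers $\sigma_m$, $m\ge3$, with
\[
\sigma_m\ge\sigma_{m-1}+\big(m+T^{(2)}+\dots+T^{(m)}\big)^2 .
\]
Each link runs stage $m$ during its local time interval $[\sigma_m,\sigma_{m+1})$. Padding refers to its total awake time since it started.

Fix a network and $\lambda\in\Lambda$. Let $t_-$ and $t_+$ be the first and last starting times, and let $m$ exceed $K$, the delays and $t_+-t_-$. Since $\one/m\in\Lambda$, convexity gives $\alpha\lambda+\epsilon\one\in\Lambda$. So \eqref{eq:frame} holds for frames within $[\sigma_m+t_+,\sigma_{m+1}+t_-)$, where all links are in stage $m$.

Cut $[\sigma_m+t_+,\sigma_{m+1}+t_+)$ into as many such frames as possible and a remainder of length at most $T^{(m)}+t_+-t_-$. The inequalities of Lemma \ref{lem:queue}(a) hold for any $f_k\ge\lambda_k$, with $e_i=T^{(m)}/m$ on full frames and with $e_i$ equal to the length on remainders. The frame lengths in stage $m$ are $O(\sqrt{\sigma_m})$, and so is the total length of the remainders up to that stage. Thus $\sum_{j\le i}e_j=o(\tau_i)$ and the lemma applies.

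Finally, take $f=\lambda$ and omit the padding. This can only reduce the awake time, whose long-run fraction is at least the delivered throughput $\lambda_k$.
\end{IEEEproof}

\section{Implementation Considerations}
\subsection{Signaling}
No control channel is used, and no link decodes the packets of another. The links do signal through interference, however. In Theorems \ref{th:local} and \ref{th:closed} the signal is an anonymous alarm, which is relayed to all descendants. The protocol of Theorem \ref{th:region}(b) encodes whole tables in its levels, and should be viewed as a proof of achievability. Acknowledgments are assumed to be reliable and free, and energy is measured by awake time alone.

\subsection{Choice of Parameters}
The parameters are chosen in the order $M$, $h$, $\gamma_1,\dots,\gamma_4$, $\delta$, $n$, $\nu$. Their existence rests on compactness, and the separation of time scales is severe. We therefore make no claim of practical delay. The side information in Theorem \ref{th:local} is that of the positive recurrence theorem of \cite{JSSW}, together with a bound on the sensing delay.

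\section{Conclusion}
In a pairwise collision model with reliable acknowledgments, the throughput and awake-time guarantee of \cite{MAE} requires neither instantaneous sensing nor the absence of hidden nodes. It can be met with uniformly bounded mean backlog exactly when every component has a root. In general the capacity region is replaced by $\Lambda^*$, while the awake region is unchanged. Under the clique condition, the guarantee is met without knowledge of the topology or the rates. We leave open which of the other rooted networks admit a scheme that does not know the rates, and how small the backlog can be for a given awake overhead.

\appendices
\section{Proof of Proposition \ref{prop:transfer}}
\emph{Step 1: a common horizon.} Let $Y(u)$ be the ideal chain of one instance. From any initial state, its time-averaged law converges to a stationary distribution. Hence there is an integer $H\ge1$ such that, for all initial states $y$ and all $k$,
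\begin{equation}\label{eq:H}
\frac1H\int_0^H\E_y\chi_k(Y(u))\,du>b_k-\eta,\qquad
\frac1H\int_0^H\E_yw_k(Y(u))\,du<b_k+\eta .
\end{equation}
These inequalities persist for nearby $\lambda$ by continuity, and for all multiples of $H$ by the Markov property. A finite cover and a common multiple give one $H$ for all instances. Put $T=H/\nu$.

\emph{Step 2: readings are accurate.} Condition on the times and owners of the ticks in $F$, which are independent of the other randomness. Put $n'=n+d+2$. Call a tick \emph{spaced} if it occurs at least $n'$ time units after $t$ and after every earlier tick in $F$. Consider a spaced tick of link $k$, and condition also on the history up to the preceding tick in $F$, or up to $t$ if there is none. All blocks relevant to the reading start later. Their types are therefore independent, and are drawn with fixed levels. Let $\ell^*$ be the ideal reading of $k$.

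The window contains at least $n/2-2$ complete blocks of $k$. For the $i$th one, $[u,u+2)$, let $A_i$ indicate that it is a TEST. Let $C_i$ indicate that a test in this block would be clear. Then $C_i$ depends only on those blocks of the links $j\to k$ that meet $[u-d,u+2)$, of which there are at most $\kappa$ per link. In particular, $C_i$ is independent of $A_i$. The $q_\ell$ are decreasing, so $\E A_i\ge\delta q_L$. For $\ell<L$ there are two cases.
\begin{itemize}
\item If $\ell\ge\ell^*$, all these blocks are SLEEP blocks with probability at least $((1-\delta)q_\ell)^{\kappa N}$. So $\E C_i\ge a_\ell$.
\item If $\ell<\ell^*$, choose $j\to k$ at level $\ell^*$. If all the relevant blocks of $j$ are SEND blocks, then $k$ hears $j$ or loses its packet. So $\E C_i\le\kappa q_{\ell+1}\le a_\ell/4$ by \eqref{eq:q}.
\end{itemize}
The mean of $\sum_iA_i(C_i-a_\ell/2)$ is thus positive in the first case and negative in the second, with absolute value at least $(n/2-2)\delta q_La_\ell/4$. Its variance is $O(\kappa n)$, because terms more than $\kappa$ apart are independent. By Chebyshev's inequality, the reading differs from $\ell^*$ with probability at most $c/n$, where $c$ depends only on $N,d,L,\delta$. Also $\E|\hat\lambda_k-\lambda_k|\le n^{-1/2}$.

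\emph{Step 3: coupling.} By Step 2 and the Lipschitz requirement, the transition at a spaced tick is within $c/n+n^{-1/2}$ of the ideal one in total variation. The mean number of ticks in $F$ is at most $NH$. The probability that some tick is not spaced is at most $N\nu n'(1+NH)$. Coupling tick by tick shows that, given $\F_t$, the law of the controller trajectory on $F$ is within
\[
\xi=NH\big(c/n+n^{-1/2}\big)+N\nu n'(1+NH)
\]
of that of the ideal chain run at speed $\nu$. So the actual time averages of $\chi_k$ and $w_k$ over $F$ satisfy \eqref{eq:H} in expectation, up to an error $\xi$.

\emph{Step 4: from levels to packets.} All expectations in this step are conditional on $\F_t$. Consider a block $[u,u+2)\subseteq F$ of link $k$ with $u\ge t+2$. The probability of a tick in $[u-2,u+2]$ is at most $4N\nu$. Suppose that there is none and that $\chi_k=1$ at time $u-2$. Then the block is a SEND block except with probability $q_1\le\delta$. The at most $2N$ overlapping blocks of links $j\to k$ are all SLEEP blocks except with probability at most $2N\delta$. Outside these events, both packets succeed. Likewise, if there is no tick and $w_k=0$ at time $u-2$, the block is a SLEEP block except with probability $\delta$.

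The expectations of $\chi_k$ and $w_k$ are $N\nu$-Lipschitz functions of time. The blocks at the ends of $F$ contribute $O(1)=O(\nu T)$. Summing over the blocks gives, with an absolute constant $c_0$,
\[
\frac{\E D_k(F)}T\ge b_k-\eta-\xi-c_0N(\delta+\nu),\qquad
\frac{\E W_k(F)}T\le b_k+\eta+\xi+c_0N(\delta+\nu).
\]
Choose $\delta$ small, then $n$ large, then $\nu$ small, so that $\xi+c_0N(\delta+\nu)\le\eta$. No estimate depends on the alignment of the blocks, on the individual delays or on the history before $t$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:queue}}
(a) The martingale differences $D_k(F_i)-\E[D_k(F_i)\mid\F_{\tau_i}]$ are bounded by $T_i$, and so are those of $W_k$. For large $i$, $T_i^2/\tau_{i+1}^2=O(T_i\tau_{i+1}^{-3/2})$, which is summable. By the martingale strong law, the partial sums are almost surely $o(\tau_i)$. Together with the strong law for the arrivals, this gives almost surely, uniformly over $t_k\le u\le t$:
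\begin{itemize}
\item $D_k([u,t))\ge\lambda_k(t-u)-o(t)$;
\item $W_k([u,t))\le f_k(t-u)+o(t)$;
\item the number of arrivals in $[u,t]$ is at most $\lambda_k(t-u)+o(t)$.
\end{itemize}
Let $u$ be the supremum of the times up to $t$ at which the queue is empty. Every packet started in $(u,t]$ carries data, so $Q_k(t)=o(t)$.

Let $\Delta(t)$ be the total awake time, padding included, minus $f_k(t-t_k)$. A block that starts with $\Delta<0$ is spent awake, so $\Delta\ge-2$ at all times. At the start of the link, and throughout any padded block, $\Delta\le2$. Between the last such moment and time $t$, $\Delta$ grows by at most $o(t)$, by the bound on $W_k$. Hence $\Delta(t)/t\to0$.

(b) Write $Q_i=Q_k(\tau_i)$ and $D_i=D_k(F_i)$, and let $A_i$ be the number of arrivals in $F_i$. Either all $D_i$ packets carry data, or the queue is empty at some time in the frame. In both cases $Q_{i+1}\le(Q_i-D_i)^++A_i$. Since $D_i\le T$ and $\E A_i^2\le T+T^2$, squaring gives
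\[
\E[Q_{i+1}^2-Q_i^2\mid\F_{\tau_i}]\le T+2T^2-2\eta TQ_i .
\]
Summing over $i$ bounds the long-run average of $\E Q_i$ by $(1+2T)/(2\eta)$. Within a frame, the mean backlog exceeds $\E Q_i$ by at most $T$. \hfill$\blacksquare$

\end{document}
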